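# Noise-robust prescribed-time convergence of linear systems by means of several gain singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed-time controllers and observers whose gains diverge at the convergence time can be destabilized by arbitrarily small measurement noise. This paper shows that the defect can be removed by letting the gain diverge several times, and determines how many times are needed. For a linear time-invariant plant $(A,B,C)$ of order $n$, memoryless output feedback is considered that is locally Lipschitz except at $k$ given time instants. Exact convergence, together with a finite gain from continuous noise to the state, is shown to require a minimal plant and $k\operatorname{rank}CB\ge n$. These conditions are also sufficient, with linear feedback, if $B$ or $C$ has rank at least two. Single-input single-output plants are covered under an additional inequality. The exact number of singularities follows for state feedback, observers, and linear dynamic compensators of every order. For generic continuous noise, the resulting trajectories exist only as generalized Filippov solutions. The price is that matched disturbances cannot all be rejected exactly unless $\operatorname{rank}CB=n$. As an application, a differentiator is designed whose terminal noise error on polynomial signals is arbitrarily close to the best possible.

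*Keywords:* prescribed-time system; measurement noise; generalized Filippov solution; output feedback; time-varying systems

## 1 Introduction

Many control and estimation tasks have to be completed by a deadline. Song et al. (2017) and Holloway and Krstic (2019) meet such a deadline, for all initial states, with gains that diverge as it is approached. For memoryless linear feedback, unbounded gains are in fact necessary (Shakouri, 2022; Abdel Aal et al., 2026).

The main objection to this approach is its sensitivity to measurement noise. Aldana-López et al. (2023) prove that, for a class of such algorithms, arbitrarily small noise can make the state diverge. Available remedies give up exactness, Lipschitz continuity, or the absence of memory. They freeze the gain (Shakouri, 2022), use non-Lipschitz terms (Polyakov, 2012; Orlov et al., 2022), or store past signals (Engel and Kreisselmeier, 2002; Zhou et al., 2022). With delayed measurements, Zhang and Fridman (2026) recently achieved prescribed-time stabilization of every minimal linear plant. None of this decides whether singular gains are fragile as such.

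Seeber (2023) introduced generalized Filippov solutions to continue trajectories past a singularity. Once this is possible, a gain may just as well have several singularities. The present paper shows that their *number* decides whether robustness is attainable. For a minimal plant $(A,B,C)$ of order $n$ and $k$ singular instants, exact convergence and a finite noise gain are compatible precisely when
$$k\operatorname{rank}CB\ge n .$$
Necessity holds for all memoryless feedback that is locally Lipschitz between the singular instants. Sufficiency holds with linear feedback and any location of these instants. It is subject to one restriction, which concerns only static feedback with a single independent input and output. For the same plants, bounded gains are shown to approach the best exponential order of accuracy, with a noise gain that is independent of the gain bound.

Several ingredients have precedents. Removing one subspace at a time is the mechanism of discrete-time deadbeat control (O'Reilly, 1981; Artstein and Weiss, 2005). Multi-stage prescribed-time schemes are used in distributed optimization, cf. Zhou et al. (2023). Between singularities, transition matrices are assigned by time-varying output feedback, which is related to the stabilization problem of Brockett (1999). For state feedback, such an assignment is due to Abdelgalil and Georgiou (2024). The proof given here uses the Lie saturation technique of Jurdjevic and Kupka (1981).

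Section 2 states the problem, and Section 3 contrasts one singularity with two. Section 4 contains the main Theorem 4.5. Theorems 5.1 and 5.2 in Section 5 treat bounded gains, and Section 6 designs a differentiator. Section 7 concludes the paper.

**Notation:** $\|\cdot\|$ is the Euclidean or induced matrix norm, and $\|v\|_{[s,t]}$ is the supremum of $\|v(\cdot)\|$ on $[s,t]$. The group of real $n\times n$ matrices with positive determinant is $\mathrm{GL}^+$, and $[X,Y]=XY-YX$. A plant is minimal if it is controllable and observable. In proofs, $c$ is a constant that may change between occurrences.

## 2 Singular feedback and generalized Filippov solutions

Consider, on $[0,T]$, the plant
$$\dot x=Ax+Bu+w,\qquad y=Cx+\nu \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$. The disturbance $w$ and the noise $\nu$ are bounded and measurable. Throughout, $r=\operatorname{rank}CB$, and
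$$CB=U\Sigma V^{\mathrm T},\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r),\quad \sigma_1\ge\dots\ge\sigma_r>0, \tag{2}$$
where $U$ and $V$ have $r$ orthonormal columns. Fix instants $0=t_0<t_1<\dots<t_k\le T$ and let $\mathcal D=\{t_1,\dots,t_k\}$.

**Definition 2.1.** A *$\mathcal D$-feedback* is a Borel measurable law $u=\varphi(y,t)$ that, on each compact subset of $\mathbb R^p\times([0,T]\setminus\mathcal D)$, is bounded and Lipschitz in $y$ uniformly in $t$. It is *linear* if $\varphi(y,t)=K(t)y$.

Seeber (2023) calls $x$ a generalized Filippov solution if it is generalized absolutely continuous in the restricted sense (ACG$_*$) and satisfies the Filippov inclusion almost everywhere. For a $\mathcal D$-feedback, this is equivalent to the following: *$x$ is continuous, is absolutely continuous on every compact subinterval disjoint from $\mathcal D$, and satisfies the closed-loop equation almost everywhere.*

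Indeed, the inclusion is single-valued for $t\notin\mathcal D$. A function of the described kind is ACG$_*$, because countably many such subintervals and the points of $\mathcal D$ cover its domain. Conversely, an ACG$_*$ function is absolutely continuous on every compact interval on which its derivative is Lebesgue integrable (Gordon, 1994).

Solutions are understood in this sense below. A solution is *classical* if it is absolutely continuous, and *nominal* if $\nu=0$ and $w=0$. For linear feedback with unique nominal solutions, $\Phi(t,s)$ denotes the possibly singular matrix that maps $x(s)$ to $x(t)$.

**Definition 2.2.** Let $w=0$. A $\mathcal D$-feedback

a) has *noise gain at most $\gamma$* if, for every $s\in[0,T)$, every state at time $s$, and every continuous $\nu$, a solution on $[s,T]$ exists, and every such solution $x$ and every nominal solution $\bar x$ with $\bar x(s)=x(s)$ satisfy
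$$\|x(t)-\bar x(t)\|\le\gamma\|\nu\|_{[s,t]}\qquad\text{for all }t\in[s,T]; \tag{3}$$

b) is *robustly convergent* if it has a finite noise gain and all nominal solutions on $[0,T]$ satisfy $x(T)=0$.

Note that (3) with $\nu=0$ implies uniqueness of nominal solutions.

## 3 Motivating examples

Both examples concern the double integrator $\dot x_1=x_2$, $\dot x_2=u$ with $y=x+\nu$. The first exhibits the known fragility.

**Example 3.1.** Let $u=-6y_1/(T-t)^2-4y_2/(T-t)$. Nominally, $x_1$ is a linear combination of $(T-t)^2$ and $(T-t)^3$, so $x(T)=0$. With the noise $\nu_1=\varepsilon\sqrt{T-t}$, $\nu_2=0$, one solution on $[0,T)$ is
$$x_1=-\frac{8\varepsilon}{5}\sqrt{T-t},\qquad x_2=\frac{4\varepsilon}{5\sqrt{T-t}} .$$
Hence all solutions diverge for every $\varepsilon\ne0$. △

The second example uses one more singularity.

**Example 3.2.** Let $T=2$, let $\nu$ be continuous, and apply
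$$u=\begin{cases}-\dfrac{2}{1-t}\,(3y_1+y_2), & t\in[0,1),\\[2mm] -\dfrac{2}{2-t}\,y_2, & t\in[1,2).\end{cases} \tag{4}$$
By Lemma 4.2 below, each stage has a finite noise gain and drives the measured quantity that it feeds back to zero. Thus $3y_1(1)+y_2(1)=0$ and $y_2(2)=0$. During the second stage, the derivative of $3x_1+(2-t)x_2$ equals $-2\nu_2$. Consequently,
$$x_1(2)=-\nu_1(1)-\frac13\nu_2(1)-\frac23\int_1^2\nu_2\,dt,\qquad x_2(2)=-\nu_2(2)$$
for every $x(0)$. The feedback (4) is therefore robustly convergent. △

In Example 3.2, each singularity removes one dimension from the set of possible states. It turns out that a finite noise gain never permits more than $r$ dimensions to be removed at once.

## 4 Robust prescribed-time convergence

### 4.1 Behavior at and between singularities

The three lemmas of this subsection are proven in the appendix. The first limits how quickly solutions can merge.

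**Lemma 4.1.** *Let a $\mathcal D$-feedback have noise gain at most $\gamma$, and set $\Gamma=1+\gamma\|C\|$. Let $d$ be the difference of two nominal solutions on $[s,T]$, and let $t\in[s,T]$. Then:*

*a) It holds that*
$$\|d(t)-e^{A(t-s)}d(s)\|\le\gamma\max_{\theta\in[0,t-s]}\|Ce^{A\theta}d(s)\|. \tag{5}$$

*b) If $U^{\mathrm T}Cd(s)=0$ and $5\Gamma\|A\|(t-s)\le1$, then $\|d(t)\|\ge\|d(s)\|/(4\Gamma)$.*

The second lemma shows that $r$ dimensions can indeed be removed robustly. Let $r\ge1$. Since $U^{\mathrm T}CBV=\Sigma$ is invertible, the columns of $BV$ and a basis of $\ker U^{\mathrm T}C$ together form a basis of $\mathbb R^n$. Whenever a gain is constructed in Sections 4 and 5, the state is expressed in this basis, which affects only constants.

The feedback $u=-g(t)VU^{\mathrm T}y$ with a scalar $g\ge0$ then yields
$$\dot x_j=(Ax+w)_j-\sigma_jg(t)(x_j+\eta_j),\qquad j=1,\dots,n, \tag{6}$$
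where $(\eta_1,\dots,\eta_r)^{\mathrm T}=\Sigma^{-1}U^{\mathrm T}\nu$, and $\sigma_j=\eta_j=0$ for $j>r$. Let $\psi_j(t,\theta)=\exp(-\sigma_j\int_\theta^tg)$. For any constant $\bar\eta_j$,
$$x_j(t)+\bar\eta_j=\psi_j(t,s)\big(x_j(s)+\bar\eta_j\big)+\int_s^t\psi_j(t,\theta)\big[(Ax+w)_j-\sigma_jg\,(\eta_j-\bar\eta_j)\big](\theta)\,d\theta. \tag{7}$$
Here $0\le\psi_j\le1$ and $\int_s^t\psi_j(t,\theta)\sigma_jg(\theta)\,d\theta\le1$, however large $g$ is.

**Lemma 4.2.** *Consider (6) on $[s,\tau)\subset[0,T]$, with $g\ge0$ measurable and locally bounded. Then:*

*a) With a constant $\gamma$ that depends only on the plant and on $T$,*
$$\|x(t)\|\le\gamma\big(\|x(s)\|+\|\nu\|_{[s,t]}+\|w\|_{[s,t]}\big). \tag{8}$$

*b) If $g(t)=2/(\sigma_r(\tau-t))$ and $\nu$ is continuous on $[s,\tau]$, then $x$ extends continuously to $\tau$, and $x_j(\tau)=-\eta_j(\tau)$ for $j\le r$. Nominal solutions satisfy $|x_j(t)|\le c(\tau-t)\|x(s)\|$ for $j\le r$, with $c$ independent of $t$ and $x(s)$.*

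Between singularities, the remaining states have to be moved into the directions that are removed next. This uses the following assumption.

**Assumption 4.3.** One of the following holds:

(i) $n=1$;

(ii) $\operatorname{rank}B\ge2$ or $\operatorname{rank}C\ge2$;

(iii) $m=p=1$ and $(CAB)^2>(CB)(CA^2B)$.

**Lemma 4.4.** *Let the plant be minimal with $r\ge1$, and let Assumption 4.3 hold. For every $\tau>0$ and every compact $\mathcal G\subset\mathrm{GL}^+$, there is a $\kappa_0$ with the following property. Each $G\in\mathcal G$ equals $\Phi(\tau,0)$ for some piecewise constant gain with $\|K(t)\|\le\kappa_0$.*

### 4.2 Number of singularities

**Theorem 4.5.** *Consider the plant (1) with $r=\operatorname{rank}CB$, and any set $\mathcal D\subset(0,T]$ with $k$ elements.*

*a) If a robustly convergent $\mathcal D$-feedback exists, linear or not, then the plant is minimal and $kr\ge n$.*

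*b) If the plant is minimal, $kr\ge n$, and Assumption 4.3 holds, then a robustly convergent linear $\mathcal D$-feedback exists. Its gain is bounded by a multiple of $1/(t_i-t)$ on each $[t_{i-1},t_i)$, and $u$ is bounded along each nominal solution.*

*Moreover, in case b) there is a $\gamma$ with the following property. For every continuous $\nu$, bounded measurable $w$, initial time $s$, and initial state, a unique solution on $[s,T]$ exists and satisfies (8). If $s=0$, then*
$$\|x(T)\|\le\gamma\big(\|\nu\|_{[0,T]}+\|w\|_{[0,T]}\big). \tag{9}$$

**Remark 4.6.** There is no conflict with Aldana-López et al. (2023), whose algorithms converge at $T$ from every earlier initial time. Here, solutions started after time zero may miss the deadline. If the gain is repeated periodically, then $\Phi(t,s)=0$ whenever $t\ge s+2T$, and (8) holds on $[0,\infty)$ with a larger $\gamma$. The closed loop is then uniformly stable, input-to-state stable, and fixed-time convergent. All noise bounds concern the state; under noise, the input may be unbounded.

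*Proof of Theorem 4.5.* a) If the plant is not controllable, some $z\ne0$ satisfies $z^{\mathrm T}e^{At}B\equiv0$. Then $z^{\mathrm T}x(T)=z^{\mathrm T}e^{AT}x(0)$ along nominal solutions, which precludes convergence. If it is not observable, choose $d(0)\ne0$ with $Ce^{At}d(0)\equiv0$. Then (5) gives $d(T)=e^{AT}d(0)\ne0$, which also precludes convergence.

Suppose now that $kr<n$. Choose disjoint intervals $[a_i,b_i]\subset(0,T]$, each a neighborhood of $t_i$ relative to $[0,T]$, with $5\Gamma\|A\|(b_i-a_i)\le1$. Let $x(t;\xi)$ be the nominal solution with $x(0;\xi)=\xi$. By (5), the map
$$F(\xi)=\big(U^{\mathrm T}Cx(a_1;\xi),\dots,U^{\mathrm T}Cx(a_k;\xi)\big)\in\mathbb R^{kr}$$
is continuous. By the Borsuk–Ulam theorem, every continuous map from the unit sphere of $\mathbb R^n$ to $\mathbb R^{n-1}$ takes equal values at some pair of antipodal points. Hence $F(\xi)=F(-\xi)$ for some unit vector $\xi$.

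Consider $d=x(\cdot;\xi)-x(\cdot;-\xi)$, which is nonzero at time zero. Outside the intervals $[a_i,b_i]$, the feedback is Lipschitz along both solutions, so $d$ cannot reach zero there. Since $U^{\mathrm T}Cd(a_i)=0$, Lemma 4.1b) shows that $d(a_i)\ne0$ implies $d(b_i)\ne0$. Therefore $d(T)\ne0$, a contradiction.

b) Let $s_i=(t_{i-1}+t_i)/2$. Set $K=0$ on $[t_k,T]$, and
$$K(t)=-g_i(t)VU^{\mathrm T},\qquad g_i(t)=\frac{2}{\sigma_r(t_i-t)},\qquad t\in[s_i,t_i). \tag{10}$$
By Lemma 4.2b), $\Phi(t_i,s_i)$ exists and its first $r$ rows vanish. Its kernel $\mathcal N_i$ thus has dimension at least $r$.

The gain on $[t_{i-1},s_i)$ is chosen recursively. Let $\mathcal X_{i-1}$ be the range of $\Phi(t_{i-1},0)$. Choose a rotation $G_i$ such that $G_i\mathcal X_{i-1}$ either contains $\mathcal N_i$ or is contained in it. By Lemma 4.4, a piecewise constant gain achieves $\Phi(s_i,t_{i-1})=G_i$. Then
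$$\dim\mathcal X_i\le\max\{0,\dim\mathcal X_{i-1}-r\}.$$
Since $kr\ge n$, it follows that $\Phi(T,0)=0$.

On each of these finitely many intervals, solutions exist uniquely, extend continuously to the right endpoint, and satisfy a bound (8). This is standard where the gain is bounded, and follows from Lemma 4.2 elsewhere. Concatenation yields existence, uniqueness, and (8) on $[s,T]$. Superposition then gives (3) and (9).

Finally, a nominal solution has $u=-g_iV\Sigma(x_1,\dots,x_r)^{\mathrm T}$ on $[s_i,t_i)$, which is bounded by Lemma 4.2b). ∎

**Remark 4.7.** Assumption 4.3 cannot simply be dropped from b). The plant $\dot x_1=x_2+u$, $\dot x_2=x_1$, $y=x_1$ is minimal with $r=1$. Gains bounded as in b) leave the nonnegative quadrant invariant, and $x_2$ cannot decrease there. Plants that violate the assumption are not classified in this paper.

For the usual control structures, the assumption holds automatically.

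**Corollary 4.8.** *For every $T>0$, the least number of singular instants that permits robust convergence is*

*a) $\lceil n/\operatorname{rank}B\rceil$ for state feedback of a controllable plant;*

*b) $\lceil n/\operatorname{rank}C\rceil$ for the error of an observer $\dot{\hat x}=A\hat x+Bu-\varphi(y-C\hat x,t)$ of an observable plant;*

*c) $\lceil(n+q)/(r+q)\rceil$ for a minimal plant with a linear time-varying compensator of order $q\ge1$.*

*In c), plant and compensator states both have to reach zero from arbitrary initial values, and only $y$ is noisy.*

*Proof.* Items a) and b) are Theorem 4.5 for the triples $(A,B,I)$ and $(A,I,C)$. A compensator of order $q$ is a static gain for the triple
$$\big(\operatorname{diag}(A,0),\ \operatorname{diag}(B,I_q),\ \operatorname{diag}(C,I_q)\big).$$
This triple is minimal, satisfies Assumption 4.3(ii), and has rank $r+q$ in place of $r$. This proves sufficiency in c).

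The necessity proof needs no noise on the compensator state. The map $F$ is continuous by linearity. Lemma 4.1b) is applied only where the compensator part of $d(a_i)$ vanishes, and the noise constructed in the proof of that lemma then acts only on $y$. ∎

### 4.3 Properties of robustly convergent systems

The next proposition shows that classical solutions are not sufficient for these results.

**Proposition 4.9.** *Consider any robustly convergent linear $\mathcal D$-feedback. Let $w=0$ and fix $x(0)$. The continuous noises for which the solution has bounded variation form a meager subset of $C([0,T],\mathbb R^p)$. For all other continuous noises, no classical solution on $[0,T]$ exists.*

*Proof.* If $BK$ were integrable, $\Phi(T,0)$ would be invertible. Hence $\int_0^T\|BKe\|\,dt=\infty$ for some unit vector $e$.

The solution depends affinely and continuously on $\nu$, and the total variation is lower semicontinuous under uniform convergence. The sets $\{\nu:\operatorname{Var}x\le N\}$, $N\in\mathbb N$, are therefore closed. It suffices to show that none of them contains a ball.

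Otherwise, by linearity, there is an $M$ such that every solution $z$ with $z(0)=0$ satisfies $\operatorname{Var}z\le M\|\nu\|_{[0,T]}$. Let $\chi:[0,T]\to[0,1]$ be continuous and zero near $\mathcal D$. Define
$$v(t)=\chi(t)\sin(\omega t)\,e,\qquad \dot z=Az+BKv,\qquad z(0)=0.$$
Then $z$ is the closed-loop solution for the noise $\nu=v-Cz$. As $\omega\to\infty$, the Riemann–Lebesgue lemma and equicontinuity give $z\to0$ uniformly. Using $|\sin|\ge\sin^2$, one obtains
$$M\ge\liminf_{\omega\to\infty}\int_0^T\|\dot z\|\,dt\ge\frac12\int_0^T\chi\,\|BKe\|\,dt.$$
Letting $\chi$ increase to one outside $\mathcal D$ yields a contradiction. ∎

By (9), disturbances are attenuated with a finite gain. If $r=n$ and $t_k=T$, Lemma 4.2b) shows that they do not affect $x(T)$ at all. For $r<n$, this is impossible for any robustly convergent design.

**Proposition 4.10.** *Let $r<n$ and $\nu=0$, and consider any robustly convergent $\mathcal D$-feedback. For every $x(0)$, there are arbitrarily small matched disturbances $w=Bv$ for which $x(T)\ne0$.*

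*Proof.* Choose $s'<s<T$ such that $[s',s]\cap\mathcal D=\emptyset$ and $5\Gamma\|A\|(T-s)\le1$. Choose $\xi\ne0$ with $U^{\mathrm T}C\xi=0$. The plant is controllable, so a bounded input $u_0$ steers $\dot z=Az+Bu_0$ from $z(s')=0$ to $z(s)=\xi$.

Let $\bar x$ be the nominal solution. On $[s',s]$, the function $\bar x+\varepsilon z$ is the solution for
$$v=\varepsilon u_0+\varphi(C\bar x,t)-\varphi(C\bar x+\varepsilon Cz,t),$$
which is of order $\varepsilon$. Set $v=0$ elsewhere. Lemma 4.1b) then gives $x(T)\ne\bar x(T)=0$. ∎

## 5 Bounded gains

### 5.1 Saturated gains

Implementations have to limit the gain. The next theorem shows that the same threshold decides whether improving the accuracy forces the noise gain to grow without bound.

**Theorem 5.1.** *a) Under the conditions of Theorem 4.5b), replace each $g_i$ in (10) by $\min\{g_i,\kappa\}$. There is a $\gamma$, independent of $\kappa>0$, such that for all bounded measurable $\nu$ and $w$ the solutions satisfy (8) and*
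$$\|x(T)\|\le\gamma\big(\kappa^{-1}\|x(0)\|+\|\nu\|_{[0,T]}+\|w\|_{[0,T]}\big). \tag{11}$$
*For continuous $\nu$, they converge uniformly to the generalized solution as $\kappa\to\infty$.*

*b) Let $kr<n$. Let $(K_l)$ be a sequence of bounded gains that is uniformly bounded on each compact subset of $[0,T]\setminus\mathcal D$. If the transition matrices $\Phi_l(T,0)$ tend to zero, then the noise gains tend to infinity.*

*Proof.* a) By Lemma 4.2a), the bound (8) holds uniformly in $\kappa$. This implies (11) for $\kappa$ in any bounded range. Hence let $\kappa$ be so large that $h=2/(\sigma_r\kappa)<t_i-s_i$ for all $i$. Saturation then occurs only on the windows $[t_i-h,t_i)$.

Let $\nu$ be continuous. Let $x$ and $x^\kappa$ be the unsaturated and the saturated solution with the same initial state. On the $i$-th window, let $z$ be the saturated solution that starts from $x(t_i-h)$. Apply (7) to $x$ and $z$, with $s=t_i-h$ and $\bar\eta=\eta(t_i)$. This gives $\|x-z\|\le c\,e_i$ on the window, where
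$$e_i=\max_{j\le r}|x_j(t_i-h)+\eta_j(t_i)|+\|\eta-\eta(t_i)\|_{[t_i-h,t_i]}+h\big(\|x(0)\|+\|\nu\|_{[0,T]}+\|w\|_{[0,T]}\big).$$

The differences $x^\kappa-z$ on a window and $x^\kappa-x$ between windows are nominal saturated solutions, and thus obey (8). By induction,
$$\|x^\kappa-x\|_{[0,T]}\le c\sum_ie_i .$$
Lemma 4.2b) shows that $e_i\to0$ as $\kappa\to\infty$, which proves convergence. In the nominal case, it gives $e_i\le ch\|x(0)\|$. Since then $x(T)=0$, the saturated transition matrix has norm at most $c/\kappa$. Superposition with (8) yields (11).

b) Suppose that a subsequence has noise gain at most $\gamma$. Fix intervals $[a_i,b_i]$ as in the proof of Theorem 4.5a). Let $\Lambda$ bound all $\|A+BK_lC\|$ outside these intervals. The difference $d$ in that proof then satisfies
$$\|d(T)\|\ge(4\Gamma)^{-k}e^{-\Lambda T}\|d(0)\|.$$
This contradicts $\Phi_l(T,0)\to0$. ∎

### 5.2 Optimal accuracy under a gain bound

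Abdel Aal et al. (2026) determine the best terminal accuracy over all closed loops with a given growth bound, and ask for its value for a given plant. For linear feedback and a large constant gain bound, the next theorem gives the leading exponent. It also shows that this exponent can be approached with a noise gain and an overshoot that do not grow with the gain bound.

**Theorem 5.2.** *Let the plant be minimal with $r\ge1$, let Assumption 4.3 hold, and set $\lambda=(\sigma_1+\dots+\sigma_r)/n$.*

*a) Every measurable gain with $\|K(t)\|\le\kappa$ satisfies $\|\Phi(T,0)\|\ge e^{T\operatorname{tr}A/n}\,e^{-\kappa\lambda T}$.*

*b) For every $\varepsilon\in(0,1)$, there are $\gamma$ and $\kappa_0$ with the following property. For each $\kappa\ge\kappa_0$, some piecewise constant gain with $\|K(t)\|\le\kappa$ achieves*
$$\|\Phi(T,0)\|=e^{-(1-\varepsilon)\kappa\lambda T}$$
*and satisfies (8) for all $0\le s\le t\le T$ and all bounded measurable $\nu$ and $w$.*

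**Remark 5.3.** For a chain of $n$ integrators with state feedback, periodic repetition gives the decay rate $(1-\varepsilon)\kappa/n$. A constant gain of norm $\kappa$ achieves at most the rate $\kappa^{1/n}$, because the product of the closed-loop eigenvalues has modulus at most $\kappa$.

*Proof of Theorem 5.2.* a) By (2), $|\operatorname{tr}(BKC)|=|\operatorname{tr}(V^{\mathrm T}KU\Sigma)|\le\kappa n\lambda$. The claim follows from Liouville's formula and $\|\Phi\|^n\ge\det\Phi$.

b) Let $Q=BVU^{\mathrm T}C=\operatorname{diag}(\sigma_1,\dots,\sigma_r,0,\dots,0)$. For small real $\mu$, group the eigenvalues of $Q-\mu A$ around the distinct eigenvalues of $Q$. The corresponding spectral projections $\Pi_l(\mu)$ are real and analytic in $\mu$ (Kato, 1966, Chapter II). The matrix
$$Y=\sum_l\Pi_l(\mu)\Pi_l(0)$$
equals $I$ at $\mu=0$ and satisfies $Y\Pi_l(0)=\Pi_l(\mu)Y$. Therefore
$$Y^{-1}(Q-\mu A)Y=Q-\mu\hat A,$$
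where $\hat A$ is analytic in $\mu$ and commutes with $Q$. With $\mu=1/\kappa$ and $\delta=(1-\varepsilon)T/n$, it follows that
$$e^{(A-\kappa Q)\delta}=Ye^{\hat A\delta}e^{-\kappa\delta Q}Y^{-1}.$$

Let $Z$ be the cyclic shift of the coordinates, with the corner entry $(-1)^{n-1}$ so that $\det Z=1$. For large $\kappa$, the matrices $G=YZe^{-\hat A\delta}Y^{-1}$ lie in a compact subset of $\mathrm{GL}^+$. By Lemma 4.4, they can be realized in time $\varepsilon T/n$ by gains that are bounded independently of $\kappa$.

Apply $K=-\kappa VU^{\mathrm T}$ for the time $\delta$, then the gain that realizes $G$, and do this $n$ times. Every coordinate passes once through every diagonal entry of $e^{-\kappa\delta Q}$, so
$$\Phi(T,0)=Y\big(Ze^{-\kappa\delta Q}\big)^nY^{-1}=(-1)^{n-1}e^{-\kappa\delta n\lambda}I.$$
On each of the $2n$ intervals, (8) holds uniformly in $\kappa$, either by Lemma 4.2a) or by the uniform gain bound. Concatenation completes the proof. ∎

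## 6 Design Example: Prescribed-Time Differentiation

Lemma 4.4 is an existence result, but explicit gains are available for differentiators. Let $n\ge2$ and $y=f+\nu$, and choose $H\in(0,T)$. Define
$$t_i=T-\frac H2\Big(1+\cos\frac{(i-1)\pi}{n-1}\Big),\qquad \omega_i(t)=\prod_{l=1}^{i-1}(t-t_l),\qquad i=1,\dots,n.$$
On $[t_{i-1},t_i)$, estimate $f,\dot f,\dots,f^{(n-1)}$ by
$$\dot{\hat x}_j=\hat x_{j+1}+\frac{2\,\omega_i^{(j-1)}(t)}{(t_i-t)\,\omega_i(t_i)}\,(y-\hat x_1),\qquad j=1,\dots,n, \tag{12}$$
where $\hat x_{n+1}=0$. This is an observer for a chain of $n$ integrators. It has $n$ singularities, the least number allowed by Corollary 4.8b).

The next proposition shows that (12) performs Newton interpolation. It thereby inherits the classical extremal property of the Chebyshev polynomial $\mathcal T$ of degree $n-1$, cf. Rivlin (1990).

**Proposition 6.1.** *The error dynamics of (12) are robustly convergent. Let $f\in C^n[0,T]$ with $|f^{(n)}|\le L$, and let $\nu$ be continuous with $|\nu|\le N$. Then, for every $\hat x(0)$ and $j=0,\dots,n-1$,*
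$$|\hat x_{j+1}(T)-f^{(j)}(T)|\le\Big(\frac2H\Big)^j\mathcal T^{(j)}(1)\,N+\frac{H^{n-j}}{(n-j)!}\,L. \tag{13}$$
*Even for $L=0$, every estimator of $f^{(j)}(T)$ from $y|_{[0,T]}$ has a worst-case error of at least $(2/T)^j\mathcal T^{(j)}(1)N$.*

**Remark 6.2.** For $L=0$ and $H$ close to $T$, the differentiator is thus arbitrarily close to optimal at time $T$, for all derivatives simultaneously. The comparison includes nonlinear estimators with unlimited memory. For $n=3$, the three error bounds are $N$, $8N/H$, and $16N/H^2$.

*Proof of Proposition 6.1.* Define the polynomial $P_t(\theta)=\sum_{j=1}^n\hat x_j(t)(\theta-t)^{j-1}/(j-1)!$. By Taylor's formula for $\omega_i$, equation (12) is equivalent to
$$\partial_tP_t(\theta)=\frac{2\,\omega_i(\theta)}{(t_i-t)\,\omega_i(t_i)}\big(y(t)-P_t(t)\big).$$
Thus, on $[t_{i-1},t_i)$, the polynomial changes only by multiples of $\omega_i$. In particular, its values at $t_1,\dots,t_{i-1}$ are preserved.

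On the first half of this interval, the gains are bounded. For $s$ in the second half, write $P_t=P_s+\alpha(t)\omega_i$. Then $\alpha(s)=0$ and
$$\dot\alpha=\frac{2\,\omega_i(t)}{(t_i-t)\,\omega_i(t_i)}\big(\beta(t)-\alpha\big),\qquad \beta(t)=\frac{y(t)-P_s(t)}{\omega_i(t)}.$$
Here $\omega_i$ is bounded away from zero, and the coefficient is positive and not integrable at $t_i$. Hence $|\alpha(t)|\le\|\beta\|_{[s,t]}$ and $\alpha(t)\to\beta(t_i)$. The first fact gives a finite noise gain by linearity. The second gives $P_{t_i}(t_i)=y(t_i)$. Consequently, $P_T$ interpolates $y$ at $t_1,\dots,t_n$.

Let $\ell_i$ be the Lagrange polynomials of these nodes. All their zeros are real and at most $T$, so $(-1)^{n-i}\ell_i^{(j)}(T)\ge0$. The contribution of the noise to $P_T^{(j)}(T)$ is therefore bounded by
$$N\sum_i(-1)^{n-i}\ell_i^{(j)}(T).$$
The polynomials $\sum_i(-1)^{n-i}\ell_i(t)$ and $\mathcal T(1+2(t-T)/H)$ agree at all nodes, and hence are equal. This yields the first term in (13).

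The interpolation error of $f$ has $n$ zeros in $[T-H,T]$. By Rolle's theorem, its $j$-th derivative has $n-j$ zeros there. The interpolation remainder formula then bounds that derivative by the second term in (13). For $L=N=0$, exact convergence follows.

Finally, the signals $f(t)=\pm N\mathcal T(2t/T-1)$ with $\nu=-f$ both produce $y=0$. Every estimator errs by at least $|f^{(j)}(T)|$ for one of them. ∎

## 7 Conclusion

Singular gains were shown to be compatible with a finite noise gain. For locally Lipschitz memoryless feedback of a linear plant, each singularity can then remove at most $\operatorname{rank}CB$ dimensions. For minimal plants that satisfy Assumption 4.3, linear feedback attains this limit, with trajectories that generically require generalized Filippov solutions. Exact rejection of matched disturbances has to be given up unless $\operatorname{rank}CB=n$. The single-input single-output plants excluded by the assumption remain unclassified for static feedback, although one compensator state suffices for each of them. The smallest achievable noise gain for a general plant also remains open.

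## A Proofs

*Proof of Lemma 4.1.* Write $d=\tilde x-x$ with nominal solutions $x$ and $\tilde x$.

a) The function $z(t)=\tilde x(t)-e^{A(t-s)}d(s)$ satisfies $z(s)=x(s)$ and
$$\dot z=Az+B\varphi(Cz+\nu,t),\qquad \nu(t)=Ce^{A(t-s)}d(s).$$
Applying (3) to $z$ and $x$ gives (5).

b) Set $\delta=\|d(s)\|$, $\rho=\gamma\|Cd(s)\|$, and $\beta=\Gamma(e^{\|A\|(t-s)}-1)$. Since $e^a-1\le5a/4$ on $[0,1/5]$, one has $\beta\le1/4$. By (5),
$$\|d(\theta)-d(s)\|\le\beta\delta+\rho\qquad\text{for all }\theta\in[s,t]. \tag{A.1}$$
The orthogonal projection $\Pi=I-UU^{\mathrm T}$ satisfies $\Pi CB=0$ and $\Pi Cd(s)=Cd(s)$. The continuous function $\Pi Cd$ thus has the bounded derivative $\Pi CAd$ outside $\mathcal D$, and
$$Cd(s)=\Pi Cd(t)-\int_s^t\Pi CAd(\theta)\,d\theta.$$
Multiply by $\gamma$, and use (A.1) together with $\gamma\|C\|\|A\|(t-s)\le\beta$. This gives
$$(1-\beta)\rho\le(\Gamma-1)\|d(t)\|+\beta(1+\beta)\delta.$$
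Also, (A.1) at $\theta=t$ gives $(1-\beta)\delta\le\|d(t)\|+\rho$. Multiplying this by $1-\beta$ and eliminating $\rho$ yields $(1-3\beta)\delta\le\Gamma\|d(t)\|$, which proves the claim. ∎

*Proof of Lemma 4.2.* a) Let $|\cdot|_\infty$ be the maximum norm. Formula (7) with $\bar\eta=0$ gives
$$|x(t)|_\infty\le|x(s)|_\infty+\|\eta\|_{[s,t]}+\int_s^t|Ax+w|_\infty\,d\theta.$$
Gronwall's inequality yields (8).

b) By a), $Ax+w$ is bounded. Hence $x_j$ converges for $j>r$. For $j\le r$,
$$\psi_j(t,\theta)\le\frac{(\tau-t)^2}{(\tau-\theta)^2},\qquad \int_s^t\psi_j(t,\theta)\,d\theta\le\tau-t.$$
Apply (7) from any $s'\in[s,\tau)$, with $\bar\eta=\eta(\tau)$. For $t\in[s',\tau)$, this gives
$$|x_j(t)+\eta_j(\tau)|\le\frac{(\tau-t)^2}{(\tau-s')^2}\,|x_j(s')+\eta_j(\tau)|+(\tau-t)\|Ax+w\|_{[s',t]}+\|\eta-\eta(\tau)\|_{[s',\tau]}.$$
Letting $t\to\tau$ and then $s'\to\tau$ proves the limit. The choice $s'=s$ proves the nominal bound. ∎

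*Proof of Lemma 4.4.*

**Step 1: instantaneous motions.** Let $\mathcal R_\tau$ be the set of transition matrices produced in time $\tau$ by piecewise constant gains. Let $\mathcal S$ be the closure of $\{(\tau,G):G\in\mathcal R_\tau\}$ in $[0,\infty)\times\mathrm{GL}^+$. It is a semigroup under $(\tau,G)(\tau',G')=(\tau+\tau',GG')$. By the Lie product formula,
$$\mathcal C=\{(\alpha,X):(\alpha t,e^{tX})\in\mathcal S\text{ for all }t\ge0\}$$
is a closed convex cone. It contains $(1,A+BKC)$ for every constant $K$. Define
$$\mathcal L=\{X:(0,X)\in\mathcal C\},\qquad \mathfrak g=\mathcal L\cap(-\mathcal L).$$
Letting $\varepsilon\to0$ in $(\varepsilon,\varepsilon A+BKC)\in\mathcal C$ shows that the subspace $\mathfrak g$ contains all matrices $BKC$.

For $X\in\mathfrak g$, the cone $\mathcal C$ is invariant under $(\alpha,Y)\mapsto(\alpha,e^XYe^{-X})$. Hence $\mathfrak g$ is invariant under these conjugations, and differentiation shows that it is a Lie algebra.

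**Step 2: $\mathfrak g$ contains all matrices.** Since $CB\ne0$, some vector in the range of $B$ and some row in the row space of $C$ have product one. Choose coordinates in which they are $e_1$ and $e_1^{\mathrm T}$. Then $E=e_1e_1^{\mathrm T}$ has the form $BK_EC$ and belongs to $\mathfrak g$. This settles $n=1$.

For $n\ge2$, write
$$A=\begin{bmatrix}a&c_0\\ b_0&A_0\end{bmatrix},\qquad X_v=\begin{bmatrix}0&0\\ v&0\end{bmatrix},\qquad Y_z=\begin{bmatrix}0&z\\ 0&0\end{bmatrix},$$
with scalar upper left blocks. Define the subspaces $\mathcal V=\{v:X_v\in\mathfrak g\}$ and $\mathcal Z=\{z:Y_z\in\mathfrak g\}$. Four facts are needed.

(F1) *If $X\in\mathfrak g$ has off-diagonal blocks $v$ and $z$, then $v\in\mathcal V$ and $z\in\mathcal Z$.* This follows from $[E,X]=Y_z-X_v$ and $[E,[E,X]]=Y_z+X_v$. Applied to the matrices $BKC$, it shows that the range of $B$ lies in $\mathbb R\times\mathcal V$ and the row space of $C$ lies in $\mathbb R\times\mathcal Z$.

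(F2) *$A_0\mathcal V\subset\mathcal V$ and $\mathcal ZA_0\subset\mathcal Z$.* For $v\in\mathcal V$, one has $X_v^2=0$ and $X_vAX_v=(c_0v)X_v$. Thus
$$e^{\theta X_v}Ae^{-\theta X_v}+\theta^2(c_0v)X_v=A+\theta[X_v,A],$$
so $(1,A+\theta[X_v,A])\in\mathcal C$ for all real $\theta$. Dividing by $|\theta|$ and letting $\theta\to\pm\infty$ gives $[X_v,A]\in\mathfrak g$. Its lower left block is $av-A_0v$, so $A_0v\in\mathcal V$ by (F1). The argument for $\mathcal Z$ is the transpose of this one.

(F3) *$X_{b_0}$ and $Y_{c_0}$ belong to $\mathcal L$.* Indeed, $e^{-|\theta|}(1,e^{\theta E}Ae^{-\theta E})\in\mathcal C$. This pair tends to $(0,X_{b_0})$ as $\theta\to-\infty$, and to $(0,Y_{c_0})$ as $\theta\to\infty$.

(F4) *If $X_v,Y_z\in\mathcal L$ and $zv<0$, then $v\in\mathcal V$ and $z\in\mathcal Z$.* The matrix $J=X_v+Y_z\in\mathcal L$ satisfies $J^3=(zv)J$. Hence $e^{tJ}$ is periodic, which implies $-J\in\mathcal L$. Now apply (F1) to $J$.

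Let $\mathcal V'$ be the smallest $A_0$-invariant subspace that contains $\mathcal V$ and $b_0$. Then $\mathbb R\times\mathcal V'$ is $A$-invariant and contains the range of $B$. By controllability, $\mathcal V'=\mathbb R^{n-1}$.

Suppose that $\mathcal Z\ne\{0\}$. By (F2), its annihilator is a proper $A_0$-invariant subspace, which therefore cannot contain $b_0+\mathcal V$. So there are $v\in\mathcal V$ and $z\in\mathcal Z$ with $z(b_0+v)<0$. By (F3) and (F4), $b_0+v\in\mathcal V$. Hence $b_0\in\mathcal V$, and (F2) gives $\mathcal V=\mathcal V'=\mathbb R^{n-1}$.

By observability, the transposed argument shows that $\mathcal V\ne\{0\}$ forces $\mathcal Z$ to be the whole space. Thus both subspaces are the whole space as soon as one of them is nontrivial. Under Assumption 4.3(ii), one is nontrivial by (F1). Under (iii),
$$c_0b_0=\frac{(CB)(CA^2B)-(CAB)^2}{(CB)^2}<0,$$
so both are nontrivial by (F3) and (F4). The matrices $E$, $X_v$, $Y_z$, and $[X_v,Y_z]$ then span $\mathbb R^{n\times n}$.

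**Step 3: exact assignment.** The group $\mathrm{GL}^+$ is generated by exponentials, so Step 2 gives $\{0\}\times\mathrm{GL}^+\subset\mathcal S$. Appending an interval with zero gain shows that $\mathcal R_\tau$ is dense in $\mathrm{GL}^+$ for every $\tau>0$.

The conjugates of $E$ under $\mathrm{GL}^+$ are all the projections of rank one, and these span $\mathbb R^{n\times n}$. Fix $n^2$ distinct instants $\theta_j\in(0,\tau/2)$. Using density successively, choose a piecewise constant gain on $[0,\tau/2]$ for which the matrices $\Phi(\theta_j,0)^{-1}E\,\Phi(\theta_j,0)$ form a basis.

Add $\beta_jK_E$ to this gain on $[\theta_j,\theta_j+h]$. At $\beta=0$, the partial derivatives of the terminal transition matrix are
$$\Phi(\tau/2,0)\int_{\theta_j}^{\theta_j+h}\Phi(\theta,0)^{-1}E\,\Phi(\theta,0)\,d\theta .$$
For small $h>0$, they are linearly independent. By the inverse function theorem, $\mathcal R_{\tau/2}$ contains a nonempty open set $\mathcal O$ that is reached with uniformly bounded gains.

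By density, the open sets $\mathcal OR$ with $R\in\mathcal R_{\tau/2}$ cover $\mathrm{GL}^+$. Finitely many of them cover $\mathcal G$. Concatenating the corresponding gains proves the lemma. ∎

## References

Abdel Aal, O.F., Chen, J., Viola, J., Chen, Y., 2026. Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs. arXiv:2610.17484.

Abdelgalil, M., Georgiou, T.T., 2024. Collective steering in finite time: Controllability on GL⁺(n,ℝ). arXiv:2411.18766.

Aldana-López, R., Seeber, R., Haimovich, H., Gómez-Gutiérrez, D., 2023. On inherent limitations in robustness and performance for a class of prescribed-time algorithms. Automatica 158, 111284.

Artstein, Z., Weiss, G., 2005. State nullification by memoryless output feedback. Math. Control Signals Systems 17, 38–56.

Brockett, R.W., 1999. A stabilization problem, in: Open Problems in Mathematical Systems and Control Theory. Springer, pp. 75–78.

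Engel, R., Kreisselmeier, G., 2002. A continuous-time observer which converges in finite time. IEEE Trans. Aut. Control 47, 1202–1204.

Gordon, R.A., 1994. The Integrals of Lebesgue, Denjoy, Perron, and Henstock. American Math. Society.

Holloway, J., Krstic, M., 2019. Prescribed-time observers for linear systems in observer canonical form. IEEE Trans. Aut. Control 64, 3905–3912.

Jurdjevic, V., Kupka, I., 1981. Control systems on semi-simple Lie groups and their homogeneous spaces. Ann. Inst. Fourier 31, 151–179.

Kato, T., 1966. Perturbation Theory for Linear Operators. Springer.

O'Reilly, J., 1981. The discrete linear time invariant time-optimal control problem: An overview. Automatica 17, 363–370.

Orlov, Y., Verdés Kairuz, R.I., Aguilar, L.T., 2022. Prescribed-time robust differentiator design using finite varying gains. IEEE Control Systems Letters 6, 620–625.

Polyakov, A., 2012. Nonlinear feedback design for fixed-time stabilization of linear control systems. IEEE Trans. Aut. Control 57, 2106–2110.

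Rivlin, T.J., 1990. Chebyshev Polynomials, 2nd ed. Wiley.

Seeber, R., 2023. Generalized Filippov solutions for systems with prescribed-time convergence. arXiv:2303.03133.

Shakouri, A., 2022. On the prescribed-time attractivity and frozen-time eigenvalues of linear time-varying systems. Automatica 140, 110173.

Song, Y., Wang, Y., Holloway, J., Krstic, M., 2017. Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time. Automatica 83, 243–251.

Zhang, K.K., Fridman, E., 2026. Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems. arXiv:2610.38417.

Zhou, B., Michiels, W., Chen, J., 2022. Fixed-time stabilization of linear delay systems by smooth periodic delayed feedback. IEEE Trans. Aut. Control 67, 557–573.

Zhou, S., Wei, Y., Cao, J., Liu, Y., 2023. Multi/single-stage structured zero-gradient-sum approach for prescribed-time optimization. arXiv:2310.18915.
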